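# Singular Bohemian Upper Hessenberg Toeplitz Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** There are $3^n$ upper Hessenberg Toeplitz matrices of order $n$ with subdiagonal $1$ and with entries from $\{-1,0,+1\}$ on and above the diagonal. We ask how many are singular. The proportion is a stretched exponential: with $\Phi_n=\sqrt{(\log 3)\,n\log n}$, it lies between $e^{-(1+o(1))\Phi_n}$ and $e^{-(1/2-o(1))\Phi_n}$ as $n\to\infty$. Moreover, no complex number is an eigenvalue of a proportion greater than $e^{-(1/4-o(1))\Phi_n}$. The rate comes from the probability that a random power series with constant term $1$ and coefficients from $\{-1,0,+1\}$ has no zero in a disc of radius close to $1$. We determine the logarithm of that probability asymptotically.

## 1. Introduction

Matrices whose entries are restricted to a fixed finite set, the population, are known as **Bohemian**. Chan, Corless, Gonzalez-Vega, Sendra, Sendra and Thornton [4] singled out the family

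$$
\mathbf M_n=\begin{bmatrix}
t_1&t_2&t_3&\cdots&t_n\\
1&t_1&t_2&\cdots&t_{n-1}\\
0&1&t_1&\cdots&t_{n-2}\\
\vdots&\ddots&\ddots&\ddots&\vdots\\
0&\cdots&0&1&t_1
\end{bmatrix},\qquad t_k\in\{-1,0,+1\},
$$

and studied how large the coefficients of $P_n(z)=\det(z\mathbf I-\mathbf M_n)$ can be. Here we ask how often the constant coefficient vanishes. Throughout, the $t_k$ are independent and uniform on $\{-1,0,+1\}$, and

$$\Phi_n=\sqrt{(\log 3)\,n\log n}.$$

The obvious bounds are far apart. At most one value of $t_n$ makes $\mathbf M_n$ singular, so the probability is at most $1/3$. The matrix is singular when $t_1,\dots,t_{\lfloor n/2\rfloor}$ and $t_n$ vanish, which gives an exponentially small lower bound. We prove (Theorem 6.5) that

$$e^{-(1+o(1))\Phi_n}\le \Pr(\det\mathbf M_n=0)\le e^{-(1/2-o(1))\Phi_n}.\tag{1.1}$$

This determines the order of the exponent and leaves a factor of two in its constant. We also bound the probability of any prescribed eigenvalue (Theorem 5.3) and of a factor of low degree (Theorem 7.1).

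A heuristic explains the rate. Suppose the smallest zero of $1+\sum t_kx^k$ has modulus $e^{-\varepsilon}$. Then the determinant has size about $e^{\varepsilon n}$, so it should vanish with probability about $e^{-\varepsilon n}$. On the other hand, keeping all zeros that far from the origin uses up about $\frac1{2\varepsilon}\log\frac1\varepsilon$ of the entries (Theorem 4.2). The sum of the two costs is least when $\varepsilon\sim\Phi_n/(2n)$, and it is then about $\Phi_n$.

## 2. Prior Work

Singular Bohemian matrices of small order are counted or sampled in [5, 6]. Extremal determinants of upper Hessenberg Bohemians are treated in [10, 12]. For matrices with independent, identically distributed discrete entries, the singularity probability is exponentially small, with known rates [11, 20]. For circulant sign matrices it depends on the factorization of $n$ [14]. Reciprocals of random power series over $\mathbb F_2$ are studied in [7]. We know of no earlier asymptotic estimate for the number of singular $\mathbf M_n$.

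A power series with independent standard complex Gaussian coefficients has no zero in $|x|<e^{-\varepsilon}$ with probability $\exp(-(\pi^2+o(1))/(12\varepsilon))$ [17]; see [3] for other Gaussian series. Theorem 4.2 shows that the population $\{-1,0,+1\}$ gives a different order.

We use two known facts about the family.

**Proposition 2.1** ([4]). *With $P_0=1$, we have $P_n(z)=zP_{n-1}(z)-\sum_{k=1}^n t_kP_{n-k}(z)$.*

**Proposition 2.2** ([8, Theorem 4.3], applied to $\mathbf M_n-t_1\mathbf I$). *Every eigenvalue of $\mathbf M_n$ has modulus at most $4$.*

We also need a variant of the Salem–Zygmund inequality [19], which has the usual proof. Write $\|g\|_1$ for the sum of the moduli of the coefficients of a polynomial $g$.

**Proposition 2.3.** *Let $g_0,g_1,\dots$ be independent random real polynomials of degree less than $D$, with mean zero and $\|g_i\|_1\le A$. Let $0<\varepsilon\le1/2$. With probability at least $1/2$,*

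$$\max_{|x|\le e^{-\varepsilon}}\Big|\sum_i x^{iD}g_i(x)\Big|\le CA\sqrt{\varepsilon^{-1}\log(1/\varepsilon)},$$

*where $C$ is an absolute constant.*

*Proof.* The derivative of the sum is $O(A\varepsilon^{-2})$ on the disc. It therefore suffices to bound the sum at $\lceil\varepsilon^{-2}\rceil$ equally spaced boundary points. At each point the $i$th term has modulus at most $Ae^{-\varepsilon i}$, and the squares of these bounds add up to $O(A^2/\varepsilon)$. Apply Hoeffding's inequality to the real and imaginary parts and take a union bound. ∎

## 3. Symbols of Upper Hessenberg Toeplitz Matrices

**Definition 3.1.** The *symbol at $z$* of a sequence $(t_k)$ is

$$f(x)=1-zx+\sum_{k\ge1}t_kx^k .$$

This is $x$ times the usual Toeplitz symbol of $\mathbf M_n-z\mathbf I$. Proposition 2.1 says that

$$P_n(z)=[x^n]\,\frac1{f(x)} .\tag{3.1}$$

The coefficients of $f$ are bounded by $1$ if $z=0$, and by $5$ if $|z|\le4$. In both cases $|f(x)|\le 5/(1-|x|)$ on the unit disc.

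By (3.1), $\partial P_n/\partial t_k=-[x^{n-k}]f^{-2}$. We therefore study the coefficients of inverse squares.

**Proposition 3.2.** *Let $g=1+\sum_{k\ge1}e_kx^k$ be a polynomial with $|e_k|\le H$, and let $g^{-2}=\sum b_jx^j$.*

1. *For $j\ge1$, we have $|b_j|\le 2H\sum_{i<j}|b_i|$.*
2. *If $g$ has a zero of modulus $\rho\le1$, then $\sum_{j<J}|b_j|\ge\rho^{-J}\|g\|_1^{-2}$ for every $J\ge1$.*

*Proof.* Comparing coefficients in $g\,(g^{-2})'=-2g'g^{-2}$ gives J. C. P. Miller's recurrence [13, §4.7],

$$jb_j=-\sum_{k=1}^j(j+k)e_kb_{j-k}.$$

This proves (1). For (2), write $g^2\sum_{j<J}b_jx^j=1+x^JQ(x)$. Then $\|Q\|_1\le\|g\|_1^2\sum_{j<J}|b_j|$, and evaluation at the zero gives $1\le\rho^J\|Q\|_1$. ∎

The next estimate uses a disc tangent to the unit circle, in the spirit of Borwein and Erdélyi [2]. A concentric disc would lose a logarithm that we cannot afford.

**Proposition 3.3.** *Let $g$ be analytic on the unit disc, with $g(0)=1$ and $|g(x)|\le5/(1-|x|)$. If $g$ has no zero in $|x|<\rho\le1$, then*

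$$|g(x)|\ge\exp\Big(-\frac{14}{1-|x|/\rho}\Big)\qquad(|x|<\rho).$$

*Proof.* After a dilation and a rotation we may assume $\rho=1$ and $0\le x<1$. On the disc $U=\{|w-\frac14|<\frac34\}$ we have $|1-w|^2<3(1-|w|^2)$. Hence

$$\psi(w)=\log\frac{30}{|(1-w)^2g(w)|}$$

is positive and harmonic on $U$, with $\psi(0)=\log30$. Harnack's inequality gives $\psi(\frac14)\le2\psi(0)$, and then $\psi(x)\le 2\psi(\frac14)/(1-x)\le14/(1-x)$. Finally, $|g(x)|\ge e^{-\psi(x)}$. ∎

## 4. Symbols Without Small Zeros

In this section $\varepsilon>0$ is sufficiently small and $\Lambda=\log(1/\varepsilon)$.

**Proposition 4.1.** *Let $|z|\le4$ and $K=\lfloor(\Lambda-5\log\Lambda)/(2\varepsilon)\rfloor$. The sequences whose symbol at $z$ has no zero in $|x|<e^{-\varepsilon}$ have at most $e^{1/\varepsilon}$ different initial segments $(t_1,\dots,t_K)$.*

*Proof.* Let $f$ be such a symbol and write $\log f=\sum_{k\ge1}c_kx^k$. The coefficient $c_k$ is $t_k$ plus a polynomial in $z,t_1,\dots,t_{k-1}$. If two sequences first differ at index $k$, their values of $c_k$ therefore differ by at least $1$. So it suffices to cover the possible vectors $(c_1,\dots,c_K)$ by $e^{1/\varepsilon}$ open balls of radius $1/2$ in the maximum norm.

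Put $r=e^{-\varepsilon}$ and $A=\log(5/(1-r))\le2\Lambda$. The function $A-\log f$ has positive real part on $|x|<r$ and equals $A$ at $0$. By Herglotz's theorem there is a probability measure $\mu$ on the unit circle with

$$c_k=-2Ar^{-k}\int\zeta^{-k}\,d\mu(\zeta).\tag{4.1}$$

For $k\le K$ we have $2Ar^{-k}\le V:=4\varepsilon^{-1/2}\Lambda^{-3/2}$.

We now apply Maurey's sampling argument [18]. Draw $m=\lceil\varepsilon^{-1}\Lambda^{-3/2}\rceil$ independent points from $\mu$. By Hoeffding's inequality, the real and imaginary parts of the $K$ integrals in (4.1) are all within $1/(6V)$ of their sample means, except with probability

$$4Ke^{-m/(72V^2)}\le4Ke^{-\Lambda^{3/2}/1152}<1.$$

Thus some sample reproduces each of $c_1,\dots,c_K$ to within $\sqrt2/6$.

Move each sample point to the nearest $\lceil\varepsilon^{-2}\rceil$th root of unity. This adds an error $O(VK\varepsilon^2)=o(1)$. The number of possible rounded samples is at most $\lceil\varepsilon^{-2}\rceil^m\le e^{1/\varepsilon}$. ∎

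**Theorem 4.2.** *As $\varepsilon\to0$, the probability that $1+\sum_{k\ge1}t_kx^k$ has no zero in $|x|<e^{-\varepsilon}$ is*

$$\exp\Big(-\frac{\log3}{2\varepsilon}\Big(\log\frac1\varepsilon+O\Big(\log\log\frac1\varepsilon\Big)\Big)\Big).$$

*Proof.* By Proposition 4.1 the probability is at most $3^{-K}e^{1/\varepsilon}$.

For the lower bound, require $t_k=0$ for all $k\le K'=\lceil(\Lambda+2\log\Lambda)/(2\varepsilon)\rceil$. We have $e^{-\varepsilon K'}\le\sqrt\varepsilon/\Lambda$. By Proposition 2.3, with conditional probability at least $1/2$, the sum $\sum_{k>K'}t_kx^k$ has modulus at most $C\Lambda^{-1/2}<1$ on the disc. So the probability is at least $\frac12 3^{-K'}$. ∎

## 5. Matrices with a Prescribed Eigenvalue

In this section $|z|\le4$. We take $(H,\alpha)=(1,\frac14)$ if $z=0$, and $(H,\alpha)=(5,\frac1{16})$ otherwise. We begin with an inequality of Littlewood–Offord type [9], adapted to Proposition 3.2(1).

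**Proposition 5.1.** *Let $W>0$ and $u_1,\dots,u_m\in\mathbb C$, and put $S_j=W+\sum_{i\le j}|u_i|$. Suppose $|u_j|\le2HS_{j-1}$ for all $j$. Then for every $y\in\mathbb C$,*

$$\Pr\Big(\Big|y+\sum_j t_ju_j\Big|\le W\Big)\le2\Big(\frac{(m+1)W}{S_m}\Big)^{\alpha}.$$

*Proof.* Put $G_\tau(y)=\exp(-3\alpha|y|^2/(2\tau))$. We claim that if $0<|u|\le2HS$ and $t$ is uniform on $\{-1,0,1\}$, then

$$\mathbb E\,G_{|u|S}(y+tu)\le\Big(\frac{S}{S+|u|}\Big)^{\alpha}G_{|u|(S+|u|)}(y).\tag{5.1}$$

By scaling and rotating, take $u=1$ and $S=1/s$, where $0<s\le2H$. The factor contributed by $\operatorname{Im}y$ is no larger on the left than on the right, so take $y$ real. With $w=3\alpha sy$, the claim becomes

$$\frac{1+2e^{-3\alpha s/2}\cosh w}{3}\le(1+s)^{-\alpha}\exp\frac{w^2}{6\alpha(1+s)}.\tag{5.2}$$

Let $\phi(s)=e^{-3\alpha s/2}(1+s)^{1+\alpha}$. It increases on $[0,2H]$, from $1$ to $1.86\ldots$ in the first case and to $5.00\ldots$ in the second. So in both cases $1\le\phi(s)\le1/(2\alpha)$ and $\alpha(1+s)\le1$. We compare the Taylor coefficients in $w$ of the two sides of (5.2).

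- The constant terms agree at $s=0$. Their difference, right minus left, has $s$-derivative $\alpha(1+s)^{-1-\alpha}(\phi(s)-1)\ge0$.
- The inequality between the coefficients of $w^2$ is $\phi(s)\le1/(2\alpha)$.
- For $k\ge1$, passing from $w^{2k}$ to $w^{2k+2}$ multiplies the left coefficient by at most $1/(6(k+1))$. It multiplies the right coefficient by $1/(6\alpha(1+s)(k+1))$, which is no smaller.

This proves (5.1).

We may sort the $u_j$ by increasing modulus without losing the hypothesis. Indeed, given a term $u$, the first term of modulus at least $|u|$ in the original order is preceded only by terms of modulus less than $|u|$.

After sorting, let $u_1,\dots,u_p$ be the terms of modulus at most $W$. Condition on $t_1,\dots,t_p$ and absorb their contribution into $y$. Put $\tau_p=WS_p$, and $\tau_j=|u_j|S_j$ for $j>p$. Then for all $y$ and all $j\ge p$,

$$\Pr\Big(\Big|y+\sum_{p<i\le j}t_iu_i\Big|\le W\Big)\le2\Big(\frac{S_p}{S_j}\Big)^\alpha G_{\tau_j}(y).$$

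For $j=p$ this holds because $\tau_p\ge W^2$ and $e^{3\alpha/2}<2$. The inductive step is (5.1), since $\tau_{j-1}\le|u_j|S_{j-1}$. Take $j=m$ and use $S_p\le(m+1)W$. ∎

The value $P_n(z)$ is not linear in the entries, but it is nearly linear in each of several long blocks. Fix an integer $q\ge2$, put $\ell=\lfloor n/q\rfloor$, and set $t_k=0$ for $k>n$. Let $g_i$ be the truncation of the symbol $f$ at degree $i\ell$, and let $g=g_1$. Let $\varepsilon(g)$ be the least $\varepsilon\ge0$ such that $g$ has no zero in $|x|<e^{-\varepsilon}$.

**Proposition 5.2.** *Let $n$ be large in terms of $q$. If $\varepsilon(g)\ge\Phi_n/(4n)$, then for every $v\in\mathbb C$,*

$$\Pr\big(P_n(z)=v\mid t_1,\dots,t_\ell\big)\le\exp\big(-\alpha(q-1)\ell\,\varepsilon(g)+22q\sqrt n\big).$$

*Proof.* Write $\varepsilon=\varepsilon(g)$, $r=e^{-\varepsilon-1/\sqrt n}$ and $J_i=n-i\ell$. By Proposition 3.3, $|g|\ge e^{-28\sqrt n}$ on $|x|\le r$. By Cauchy's estimate, the coefficients of $g^{-2}$ satisfy

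$$|b_j|\le e^{57\sqrt n+\varepsilon j}\qquad(j\le n).\tag{5.3}$$

On the same disc, $f$ and all the $g_i$ differ from $g$ by at most $nr^\ell$. This is at most $|g|/2$, because $\varepsilon\ell/\sqrt n\to\infty$. For $1\le i<q$ we have the identity

$$\frac1f=\frac1{g_i}-\frac{g_{i+1}-g_i}{g^2}+\frac{(g_{i+1}-g_i)(fg_i-g^2)}{g^2fg_i}-\frac{f-g_{i+1}}{fg_i}.$$

On $|x|\le r$,

$$|g_{i+1}-g_i|\le nr^{i\ell},\qquad|fg_i-g^2|\le3nr^\ell|g|,\qquad|f-g_{i+1}|\le nr^{(i+1)\ell}.$$

So the last two terms of the identity have total modulus at most $16n^2e^{84\sqrt n}r^{(i+1)\ell}$. Their contribution to the coefficient of $x^n$ has modulus at most

$$W_i=e^{86\sqrt n+\varepsilon J_{i+1}}.$$

Thus $P_n(z)=v$ implies each of the events

$$E_i:\qquad\Big|[x^n]\frac1{g_i}-v-\sum_{J_{i+1}\le j<J_i}t_{n-j}b_j\Big|\le W_i\qquad(1\le i<q).$$

The event $E_i$ depends only on $t_1,\dots,t_{(i+1)\ell}$. Once $t_1,\dots,t_{i\ell}$ are given, only the displayed $t_{n-j}$ are random.

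By (5.3), $W_i\ge1+\sum_{j<J_{i+1}}|b_j|$. Hence Proposition 3.2(1) shows that Proposition 5.1 applies, with $W=W_i$. By Proposition 3.2(2), the quantity $S_m$ there is at least $e^{\varepsilon J_i}/(n+5)^2$. Therefore

$$\Pr(E_i\mid t_1,\dots,t_{i\ell})\le e^{-\alpha\varepsilon\ell+22\sqrt n}.$$

Multiply these $q-1$ bounds. ∎

**Theorem 5.3.** *As $n\to\infty$, uniformly in $v,z\in\mathbb C$,*

$$\Pr(\det\mathbf M_n=v)\le e^{-(1/2-o(1))\Phi_n},\qquad\Pr(P_n(z)=0)\le e^{-(1/4-o(1))\Phi_n}.$$

*Proof.* By Proposition 2.2 we may assume $|z|\le4$. It suffices to show that $\Pr(P_n(z)=v)\le e^{-(\sqrt\alpha-o(1))\Phi_n}$.

Put $Y=n\varepsilon(g)/\Phi_n$. For fixed $y>0$, apply Proposition 4.1 with $\varepsilon=y\Phi_n/n$ to the sequence $(t_1,\dots,t_\ell,0,0,\dots)$. Here $K\le\ell$, $K\log3\sim\Phi_n/(4y)$ and $1/\varepsilon=o(\Phi_n)$. So

$$\Pr(Y\le y)\le\exp\Big(-\Big(\frac1{4y}-o(1)\Big)\Phi_n\Big).$$

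Let $y_j=\frac14+\frac jq$ for $0\le j\le16q$, and split the event $P_n(z)=v$ according to the value of $Y$.

- The range $Y\le y_0$ contributes at most $e^{-(1-o(1))\Phi_n}$.
- By Proposition 5.2, the range $Y>y_{16q}$ contributes at most $e^{-(1-1/q-o(1))\Phi_n}$.
- By both estimates together, the range $y_j<Y\le y_{j+1}$ contributes at most $e^{-(\kappa_j-o(1))\Phi_n}$, where

$$\kappa_j=\frac1{4y_{j+1}}+\alpha\Big(1-\frac1q\Big)y_j\ge\sqrt\alpha-O(1/q).$$

Add the contributions, let $n\to\infty$, and then let $q\to\infty$. ∎

## 6. Matrices with a Prescribed Determinant

For the lower bound we leave almost all entries free, and then correct the determinant exactly using a sparse set of control entries. Correcting a *linear* random sum by changing few terms is the subject of [1]. Subsequences growing by a factor $3$ are used for upper bounds in [16].

Fix $0<\delta<1/10$ and let $n$ be large. Let $d\ge2$ be the least positive integer that does not divide $n$. Since $\operatorname{lcm}(1,\dots,d-1)\le n$, Chebyshev's estimate gives $d=O(\log n)$. Choose an integer $L=L(n)\to\infty$ with $(\log L)/L\sim d\Phi_n/(2n)$, and put

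$$F(y)=1-y-y^L,\qquad f_*(x)=F(x^d).$$

Because $d\nmid n$, we have $[x^n]f_*^{-1}=0$. Our symbols will be perturbations of $f_*$.

Let $\lambda$ be the zero of $F$ in $(0,1)$, and put $\rho=\lambda^{1/d}=e^{-\varepsilon}$. Then

$$\lambda^L=1-\lambda\sim\frac{\log L}L=n^{-1/2+o(1)},\qquad\varepsilon\sim\frac{\Phi_n}{2n}.$$

**Proposition 6.1.** *The coefficients $\beta_m$ of $F^{-2}$ satisfy*

1. $1\le\beta_m\lambda^m\le m+1$ *for $m\ge0$;*
2. $\beta_{m-1}<\beta_m\le2\beta_{m-1}$ *for $m\ge1$;*
3. $\beta_m-\beta_{m-1}\le5\beta_m/\sqrt L$ *for $m\ge3L$.*

*Proof.* Let $F^{-1}=\sum a_my^m$. For $m<L$ we have $a_m=1$ and $\beta_m=m+1$. For $m\ge L$,

$$a_m=a_{m-1}+a_{m-L},\qquad\beta_m=\beta_{m-1}+\beta_{m-L}+a_m .$$

(1) Since $\lambda+\lambda^L=1$, induction gives $a_m\lambda^m\le1$. The upper bound follows from $\beta_m=\sum_ia_ia_{m-i}$. The sequence $(m+1)\lambda^m$ is log-concave, and it is at least $1$ at $m=0$ and at $m=L-1$. This gives the lower bound for $m<L$, and induction gives the rest.

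(2) Monotonicity and the case $m<L$ are clear. For $m\ge L$ we have $\beta_{m-1}-\beta_{m-L}\ge a_{m-1}+a_{m-2}\ge a_m$, which gives the upper bound.

(3) For $0\le j<L$ we have $a_{L+j}=j+2$ and $a_{2L+j}=L+\frac12(j+2)(j+3)\ge\sqrt L\,(j+2)$. By induction,

$$a_i-a_{i-1}=a_{i-L}\le a_i/\sqrt L\qquad(i\ge2L).$$

Now $\beta_m-\beta_{m-1}=a_m+\sum_{i=L}^m a_{i-L}a_{m-i}$. The terms with $i<2L$ add up to at most $\sum_{j\le m-L}a_j<a_m$. The others add up to at most $\beta_m/\sqrt L$. Finally,

$$\beta_m\ge\sum_{i<L}a_{m-i}\ge a_m\sum_{i<L}(1-L^{-1/2})^i\ge\tfrac12\sqrt L\,a_m,$$

so $2a_m\le4\beta_m/\sqrt L$. ∎

The perturbation must be very small near the zeros of $f_*$ of modulus $\rho$, where $x^d$ is close to $1$. Put $w=\lceil\log n\rceil$, $B=dw$ and $D=2^{36}B$. Call a polynomial *balanced* if it has degree less than $D$, has coefficients in $\{-1,0,1\}$, and is divisible by $(1-x^d)^{36}$.

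**Proposition 6.2.** *There are at least $3^D\exp(-O(D\log\log n/\log n))$ balanced polynomials.*

*Proof.* Write a $\{-1,0,1\}$ polynomial of degree less than $B$ as $\sum_{j<d}x^jQ_j(x^d)$. Its class modulo $(1-x^d)^{36}$ is determined by the first $36$ Taylor coefficients at $1$ of each $Q_j$. These are integers of modulus at most $w^{36}$. So some class $\mathcal C$ contains at least $3^B(3w^{36})^{-36d}$ of these polynomials.

We now use Prouhet's construction. Let $\nu(i)$ be the binary digit sum of $i$. For arbitrary $p_i\in\mathcal C$,

$$\sum_{0\le i<2^{36}}(-1)^{\nu(i)}x^{iB}p_i\equiv p_0\prod_{j=0}^{35}\big(1-x^{2^jB}\big)\equiv0\pmod{(1-x^d)^{36}}.$$

This gives $|\mathcal C|^{2^{36}}$ different balanced polynomials. ∎

**Control positions.** Put $m_0=0$. Let $m_{i+1}$ be the largest $m$ with $\beta_m\le(3-\delta)\beta_{m_i}$, and write $\gamma_i=\beta_{m_i}$. By Proposition 6.1,

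$$\gamma_0=1,\qquad1.4\le\gamma_{i+1}/\gamma_i\le3-\delta,$$

and the ratio is at least $3-2\delta$ once $m_{i+1}\ge3L$. Since $\beta_{3L}=n^{O(1)}$, this excludes only $O(\log n)$ indices.

Let $M$ be the largest integer with $\rho^{\,n-dM}\le n^{-5}$, and let $T$ be the last index with $m_T\le M$. The *control positions* are $k_i=n-dm_i$ for $0\le i\le T$. None of them is divisible by $d$. From $\frac13\lambda^{-M}\le\gamma_T\le(n+1)\rho^{-n}$ we obtain

$$\gamma_T\ge\tfrac16n^{-5}\rho^{-n},\qquad T\le\frac{\varepsilon n}{\log(3-2\delta)}+O(\log n).\tag{6.1}$$

**The other positions.** Put $N=\lceil(\frac14+\delta)\varepsilon^{-1}\log n\rceil$. Let $N'$ be the least integer congruent to $N$ modulo $D$ with $\rho^{N'}\le n^{-10}$, so that $N'=O(\Phi_n)$. Divide $[N,N')$ into intervals of length $D$.

An interval is *reserved* if it contains $dL$ or a control position. Only $O(\log n)$ intervals are reserved, because $k_i<N'$ implies

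$$1.4^{T-i}\le\gamma_T/\gamma_i\le(n+1)\rho^{-N'}=n^{O(1)}.$$

Put $r=\rho e^{-1/n}$ and $R=\rho\exp(n^{-3/4})$. We have $-\log R\sim\varepsilon$. Also, for fixed $c>0$ and large $n$,

$$\rho^k\le n^{-c}\quad\Longrightarrow\quad R^k\le2n^{-c}.\tag{6.2}$$

A polynomial

$$f(x)=f_*(x)+(1-x^d)^{36}p(x)+e(x)$$

is *admissible* if the following three conditions hold.

- The middle term is a sum, over the unreserved intervals $[k,k+D)$, of $x^k$ times a balanced polynomial.
- $|p(x)|\le n^{-\delta/2}$ for $|x|\le R$.
- The polynomial $e$ has coefficients in $\{-1,0,1\}$ and is supported on the non-control positions in $[N',n]$.

An admissible polynomial is the symbol at $0$ of a matrix in our family. That matrix has $t_1=0$, and all its control entries are zero.

**Proposition 6.3.** *There are at least $3^n\exp(-(1+O(\delta)+o(1))\Phi_n)$ admissible polynomials.*

*Proof.* Choose the balanced polynomials independently and uniformly. Their quotients by $(1-x^d)^{36}$ have mean zero, by symmetry. Each division by $1-x^d$ multiplies $\|\cdot\|_1$ by at most $D$, so the quotients have norm at most $D^{37}$. By Proposition 2.3 and (6.2), at least half of the choices satisfy

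$$\max_{|x|\le R}|p|=O\big(n^{-1/4-\delta}D^{37}\sqrt{\varepsilon^{-1}\log n}\big)\le n^{-\delta/2}.$$

By Proposition 6.2, the number of admissible polynomials is therefore at least

$$3^{\,n-N-T}\exp\Big(-O\Big(N'\frac{\log\log n}{\log n}+D\log n\Big)\Big)=3^{\,n-N-T}e^{-o(\Phi_n)}.$$

Here $N\log3\sim(\frac12+2\delta)\Phi_n$, and (6.1) gives $T\log3\le(\frac12+O(\delta)+o(1))\Phi_n$. ∎

**Proposition 6.4.** *Let $f$ be admissible. For $s\in[-1,1]^{T+1}$ put*

$$f_s=f+\sum_{i=0}^Ts_ix^{k_i},\qquad\Delta(s)=[x^n]\frac1{f_s}.$$

*Then, uniformly in $f$, $s$ and $i$,*

$$\frac{\partial\Delta}{\partial s_i}=-(1+o(1))\gamma_i,\qquad\Delta(0)=O(n^{-7}\rho^{-n}).$$

*Proof.* Write $y=x^d$ and consider the star-shaped region

$$\Omega=\{|x|\le r\}\cup\{r\le|x|\le R,\ |\arg y|\ge2n^{-1/4}\}.$$

For $|x|\le r$ we have $|f_*|\ge F(|y|)\ge\lambda-|y|\ge1/n$. For $|x|\le R$ we have $|y|^L\le2(1-\lambda)=o(n^{-1/4})$. Hence $|f_*|\ge\frac12|1-y|$ whenever $|x|\le R$ and $|1-y|\ge n^{-1/4}$, and this covers the second part of $\Omega$. Treating separately the points with $|1-y|<n^{-1/4}$, we conclude that on $\Omega$

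$$1/n\le|f_*|\le3,\qquad|1-y|^{36}=O(|f_*|^3).$$

By (6.2), the polynomial $e$ and the control terms together have modulus at most $2n^{-4}$ on $\Omega$. So $|f_s-f_*|=o(|f_*|^3)$ there. In particular, on $\Omega$,

$$|f_s|\ge\tfrac12|f_*|,\qquad f_s^{-1}-f_*^{-1}=o(1),\qquad f_s^{-2}-f_*^{-2}=o(1).$$

Cauchy's estimate on $|x|=r$ now gives

$$-\frac{\partial\Delta}{\partial s_i}=[x^{dm_i}]f_s^{-2}=\gamma_i+o(r^{-dm_i}).$$

By Proposition 6.1(1), $r^{-dm_i}\le3\lambda^{-m_i}\le3\gamma_i$. This proves the first assertion.

Since $[x^n]f_*^{-1}=0$,

$$\Delta(0)=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}\Big(\frac1f-\frac1{f_*}\Big)\frac{dx}{x^{n+1}},$$

and the contour has bounded length. Its arcs on $|x|=R$ contribute $O(R^{-n})=O(\rho^{-n}\exp(-n^{1/4}))$.

On the rest of the contour, $|x|\ge r$ and $|1-y|\le3n^{-1/4}$. Also $|e(x)|\le2n^{-9}$ by (6.2). So $|f-f_*|=O(n^{-9})$ there, and the integrand is $O(n^{-7}\rho^{-n})$. ∎

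**Theorem 6.5.** *As $n\to\infty$, uniformly over integers $v$ with $|v|\le e^{\Phi_n/3}$,*

$$e^{-(1+o(1))\Phi_n}\le\Pr(\det\mathbf M_n=v)\le e^{-(1/2-o(1))\Phi_n}.$$

*In particular, (1.1) holds.*

*Proof.* The upper bound is in Theorem 5.3. For the lower bound, let $f$ be admissible and put $E(s)=\Delta(s)-(-1)^nv$. By (6.1) and Proposition 6.4, $|E(0)|\le\gamma_T$ for large $n$.

Starting from $s=0$, we choose $s_T,s_{T-1},\dots,s_0\in\{-1,0,1\}$ in turn. We maintain the condition that $|E|\le\frac32\gamma_i$ just before $s_i$ is chosen.

If $|E|\le\frac12\gamma_i$, keep $s_i=0$. Otherwise take $s_i=\operatorname{sign}E$. By Proposition 6.4 and the mean value theorem, this subtracts $(1+o(1))\gamma_i\operatorname{sign}E$ from $E$. In either case we then have

$$|E|\le\Big(\frac12+\frac\delta6\Big)\gamma_i.$$

For $i\ge1$ this is at most $(\frac12+\frac\delta6)(3-\delta)\gamma_{i-1}\le\frac32\gamma_{i-1}$, as required.

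After the last step, $E$ is an integer of modulus less than $1$, so $E=0$. By (3.1), the matrix with symbol $f_s$ has determinant $v$. Different admissible polynomials give different matrices, since $f$ is recovered by setting the control entries to zero. Apply Proposition 6.3 and let $\delta\to0$. ∎

**Remark 6.6.** The singular matrices just constructed have zero diagonal, so adding $\pm\mathbf I$ keeps them in the family. Together with Theorem 5.3, this shows that each of $-1,0,+1$ is an eigenvalue with probability $\exp(-\Theta(\sqrt{n\log n}))$.

**Conjecture 6.7.** *The lower bound in (1.1) is sharp: $\log\Pr(\det\mathbf M_n=0)\sim-\Phi_n$.*

## 7. A Connection with Factorization

O'Rourke and Wood [15] observed that a uniform bound on the probability of a given root excludes factors of low degree. Their argument applies well here, because the eigenvalues are bounded independently of $n$.

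**Theorem 7.1.** *The probability that $P_n$ has a nonconstant factor in $\mathbb Z[z]$ of degree at most $\frac14\sqrt{\Phi_n}$ is at most $e^{-(1/16-o(1))\Phi_n}$.*

*Proof.* By Proposition 2.2, a monic factor of degree $k$ has coefficients bounded by $5^k$. So there are at most $(3\cdot5^k)^k\le e^{3k^2}$ candidates. By Theorem 5.3, each of them divides $P_n$ with probability at most $e^{-(1/4-o(1))\Phi_n}$. Sum over $k\le\frac14\sqrt{\Phi_n}$. ∎

## 8. Concluding Remarks

Singular matrices in this family are far more common than an exponential law would allow. The excess comes from symbols whose smallest zero lies at distance of order $\sqrt{(\log n)/n}$ from the unit circle. Our estimates are asymptotic, and they say nothing useful at the orders that can be enumerated.

We have not proved Conjecture 6.7. The factor of two in (1.1) is lost in Proposition 5.1: an exponent $\alpha$ there gives the constant $\sqrt\alpha$, so the conjecture calls for $\alpha=1-o(1)$. The hypothesis of that proposition cannot by itself give an exponent above $1/2$. This is shown by groups of $G$ equal steps, each group $2G+1$ times as large as the one before, with $G$ large. Closing the gap by this route will need finer information about the coefficients of $f^{-2}$.

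It would also be interesting to know which algebraic integers, besides $0$ and $\pm1$, are eigenvalues with a probability that is not exponentially small.
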